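\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{asm}{Assumption}[section]
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Statistical Limits of Stochastic Nonconvex and Bilevel Optimization\\ with Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many independent samples are needed to find an $\epsilon$-stationary point when the learner sees each sampled loss as an entire function and has unlimited computation. Existing optimality results allow only local queries, and their standard hard instances are solved with far fewer samples once this restriction is lifted. We prove that the rates nevertheless hold for every estimator. If the gradient noise has a bounded central moment of order $p\in(1,2]$, nonconvex-strongly-convex bilevel optimization requires $\tilde\Omega\big(\Delta\sigma^{\frac{p}{p-1}}\epsilon^{-\frac{4p-2}{p-1}}\big)$ samples. Smooth nonconvex minimization and nonconvex-strongly-concave minimax optimization require $\tilde\Omega\big(L\Delta\sigma^{\frac{p}{p-1}}\epsilon^{-\frac{3p-2}{p-1}}\big)$ samples. For $p=2$, the bounds $\tilde\Omega(\epsilon^{-6})$ and $\tilde\Omega(\epsilon^{-4})$ hold even with almost surely bounded noise, and minimization under mean-squared smoothness requires $\tilde\Omega(\epsilon^{-3})$ samples. One-pass first-order methods attain all these rates. Thus no reuse of data, higher-order information or global search improves their dimension-free sample complexity in $\epsilon$ and $\sigma$ by more than logarithmic factors.
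\end{abstract}

\section{Introduction}

We study the bilevel problem
\begin{equation}\label{eq:bilevel}
\min_{x\in\BR^{d_x}}\varphi(x):=f(x,y^*(x)),\qquad y^*(x):=\operatorname*{arg\,min}_{y\in\BR^{d_y}}g(x,y),
\end{equation}
where $f=\BE[F(\cdot,\cdot;\xi)]$ is smooth and possibly nonconvex, and $g=\BE[G(\cdot,\cdot;\zeta)]$ is smooth and strongly convex in $y$. In hyperparameter tuning, $\xi$ is a validation example and $\zeta$ is a training example.

Finite-time guarantees for this problem go back to Ghadimi and Wang \cite{GW}. Under bounded variance, fully first-order methods reach an $\epsilon$-stationary point with $\tilde{\mathcal O}(\epsilon^{-6})$ calls to a stochastic first-order oracle (SFO) \cite{KKL,CMZ}, and recent lower bounds show that this exponent is optimal \cite{GWY,PY,ZW,WZ}. Liu and Luo \cite{LL} treated heavy-tailed noise, for which only a central moment of order $p\in(1,2]$ is bounded. Their method N$^2$SBA uses $\tilde{\mathcal O}\big(\sigma^{\frac p{p-1}}\epsilon^{-\frac{4p-2}{p-1}}\big)$ calls.

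The oracle lower bounds do not determine how much \emph{data} is needed. A learner who owns a data set can pass over it many times, differentiate each loss to any order, and solve empirical problems exactly. Such access defeats the usual hard instances. The Bernoulli constructions in \cite{ACD,LL,WZ} sample from just two functions or gradient fields, so a learner who has seen both knows the objective. This takes a factor of order $\epsilon^{-2}$ fewer samples than the oracle bound.

The distinction between local and full access was studied by Foster et al.\ \cite{FSS}. They showed that about $\sigma^2\epsilon^{-2}$ fully observed samples are necessary and sufficient to make the gradient of a convex loss small. For nonconvex losses we know of no lower bound in this model beyond the cost of estimating a single mean. Even for single-level problems with bounded variance, this leaves a gap between $\epsilon^{-2}$ and the rate $\epsilon^{-4}$ of stochastic gradient descent (SGD).

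In this paper we close the gap. For problem \eqref{eq:bilevel} with condition number $\kappa$, we show that every estimator needs
\[
\tilde\Omega\Big(\kappa^{\frac{5p-2}{p-1}}\sigma^{\frac p{p-1}}\epsilon^{-\frac{4p-2}{p-1}}\Big)
\]
samples, even if it is given the sampled functions in full. Hence N$^2$SBA is statistically optimal in $\sigma$ and $\epsilon$, up to logarithmic factors, for every $p\in(1,2]$.

We also treat nonconvex minimization and nonconvex-strongly-concave minimax optimization. The same construction shows that one-pass SGD, normalized SGD and SPIDER are near-optimal among all statistical procedures in their respective settings. Table~\ref{tbl} lists the results. They concern dimension-free rates, and our hard instances have finite but extremely large dimension.

\begin{table}[t]
\caption{Dimension-free sample complexity with full access to the sampled functions, up to logarithmic factors and for a fixed condition number. Here $q=p/(p-1)$.}\label{tbl}
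\centering\smallskip
\begin{tabular}{llccc}
\toprule
Problem & Noise & Samples & Upper bound & Lower bound\\
\midrule
Bilevel & $p$-th moment & $\sigma^q\epsilon^{-2-2q}$ & \cite{LL} & Theorem~\ref{thm:bilevel}\\
Bilevel & bounded & $\sigma^2\epsilon^{-6}$ & \cite{CMZ} & Theorem~\ref{thm:bilevel}\\
Minimization & $p$-th moment & $\sigma^q\epsilon^{-2-q}$ & \cite{HFH,LZ} & Theorem~\ref{thm:single}\\
Minimization & bounded & $\sigma^2\epsilon^{-4}$ & \cite{GL} & Theorem~\ref{thm:single}\\
Minimization & mean-squared smooth & $\sigma\epsilon^{-3}$ & \cite{SPIDER} & Theorem~\ref{thm:single}\\
Minimax & $p$-th moment & $\sigma^q\epsilon^{-2-q}$ & \cite{LL} & Theorem~\ref{thm:single}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Paper Organization}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:bilevel} describes the construction and states the bilevel bound. Section~\ref{sec:single} covers minimization and minimax problems, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in Appendices~\ref{app:support}--\ref{app:main}. Appendix~\ref{app:related} records the sources of the techniques.

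\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean for vectors and operator norms for matrices and derivatives. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $q:=p/(p-1)$. We use the problem class of \cite{LL}, with the origin as the initial point.

\begin{asm}\label{asm:bilevel}
For parameters $\ell,\mu,\Delta>0$, with $\kappa:=\ell/\mu$:
\begin{enumerate}[label=(\alph*),nosep]
\item $f$ is twice continuously differentiable, $\ell$-smooth, and $\ell$-Lipschitz in $y$;
\item $g$ is $\ell$-smooth, has an $\ell$-Lipschitz Hessian, and is $\mu$-strongly convex in $y$;
\item $\varphi(0)-\inf\varphi\le\Delta$ and $\|y^*(0)\|\le1$.
\end{enumerate}
\end{asm}

\begin{asm}\label{asm:noise}
The sampled functions are continuously differentiable. At every point, $\BE\nabla F=\nabla f$, $\BE\nabla G=\nabla g$, and
\[
\BE\|\nabla F-\nabla f\|^p\le\sigma^p,\qquad \BE\|\nabla G-\nabla g\|^p\le\sigma^p.
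\]
\end{asm}

We call the noise \emph{bounded} if both norms are at most $\sigma$ for every point and every sample. A point $x$ is $\epsilon$-stationary if $\|\nabla\varphi(x)\|\le\epsilon$.

\begin{dfn}\label{dfn:estimator}
An $n$-sample estimator is a measurable map that takes $n$ independent pairs of functions $F(\cdot,\cdot;\xi_i)$, $G(\cdot,\cdot;\zeta_i)$ and an independent random seed, and returns a point $\hat x$. It may depend on the dimensions and on all constants in the assumptions. For problems with a single objective, the functions $G$ are omitted.
\end{dfn}

Every algorithm that draws at most $n$ samples is such an estimator, however often and wherever it evaluates them.

\section{Statistical Lower Bound for Bilevel Optimization}\label{sec:bilevel}

We first explain how the hard family is designed and then state its properties and the resulting bound.

\subsection{The Design of the Hard Family}

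\paragraph{Equations that use up samples.}
Let $a,e_1,\dots,e_n$ be independent $\mathcal N(0,I/d)$ vectors with $d$ very large, and suppose we observe $y_i=a+e_i$. For any fixed $w$ in the unit ball, each sample evaluates $\ip wa$ almost exactly. If $w$ is computed from the data, the posterior gives instead
\[
\ip wa\approx\frac1{n+1}\sum_{i=1}^n\ip w{y_i}.
\]
So a learner who solves $\ip wa=1/8$ must violate at least one sampled equation $\ip w{y_i}=1/8$ by order $1/n$.

We chain $T$ such equations. The coefficient of the $j$-th depends on the solutions chosen for the earlier ones through high tensor powers. A sample withholds this coefficient at histories that violate its own earlier equations. Each level therefore uses up a sample. The withholding rule is a function of the sample alone, so the posterior stays Gaussian even when the learner inspects all histories at once.

\paragraph{From equations to stationary points.}
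The chain is very sensitive to its early variables. We add a depth variable $t$ and magnify distances by $e^t$, as in hyperbolic space. In this geometry there is a function with bounded derivatives that is stationary only at depth about $T\log T$, at solutions of all the equations. We embed this space in a Euclidean space with small distortion and confine stationary points to the image by a penalty.

\paragraph{Coarse and fine parts.}
The resulting function has a large range, whereas the lower level of \eqref{eq:bilevel} can conceal only a function with a small range. We split off a coarse part that varies polynomially more slowly in the hidden directions. It can be sampled with so much noise in the coefficients that it reveals almost nothing. The remaining fine part has logarithmic range.

\subsection{The Lower Complexity Bound}

All our bounds follow by rescaling the next theorem, in which $U$ is the coarse part and $V$ is the fine part.

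\begin{thm}\label{thm:core}
There are absolute constants $M_0,C_0$ with the following property. Let $M\ge M_0$ and $T\ge1$ be integers, let $\lambda\ge1$ satisfy $T\lambda^2\le M$, and put $Q=(\ln M)^{C_0}$. There exist a dimension $d$ and a family of pairs of laws of random functions $U,V:\BR^d\to\BR$ such that every member, with $u=\BE U$ and $v=\BE V$, satisfies:
\begin{enumerate}[label=(\alph*),nosep]
\item $U$ and $u$ are $C^2$, $Q$-Lipschitz and $Q$-smooth;
\item $V$ and $v$ are $C^3$, with $\|\nabla^rV\|\le Q\lambda^r$ and $\|\nabla^rv\|\le Q$ for $r=0,1,2,3$;
\item $(u+v)(0)-\inf(u+v)\le QT$.
\end{enumerate}
Moreover, let $\hat X$ be any estimator that sees $M$ draws of $U$ and $\lfloor T\lambda^2/1000\rfloor$ draws of $V$, all independent and given as entire functions. Then some member of the family satisfies
\[
\BP\big(\|\nabla(u+v)(\hat X)\|\le1/Q\big)\le1/10 .
\]
\end{thm}

Placing $U$ in the upper level and $V$ in the lower level gives the bilevel result. Below, $C_p$ depends only on $p$, and ``sufficiently small $\epsilon$'' is understood with the other parameters fixed.

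\begin{thm}\label{thm:bilevel}
Let $p\in(1,2]$, $\Delta,\sigma>0$ and $\ell\ge6\mu>0$. For sufficiently small $\epsilon$, put
\[
\mathcal N=\frac{\Delta\,\ell^{\frac{2p-1}{p-1}}\kappa^{\frac{5p-2}{p-1}}\sigma^{\frac p{p-1}}}{\epsilon^{\frac{4p-2}{p-1}}}.
\]
There are dimensions $d_x,d_y$ such that, for every $n$-sample estimator with $n\le\mathcal N/(\ln\mathcal N)^{C_p}$, some instance satisfying Assumptions~\ref{asm:bilevel} and \ref{asm:noise} has
\[
\BP\big(\|\nabla\varphi(\hat x)\|\le\epsilon\big)\le1/5 .
\]
For $p=2$ the instance can be chosen with bounded noise.
\end{thm}

Under the same assumptions, N$^2$SBA attains $\BE\|\nabla\varphi(\hat x)\|\le\epsilon$ with $\tilde{\mathcal O}(\Delta\ell^{1+q}\kappa^{3+4q}\sigma^q\epsilon^{-2-2q})$ samples for small $\epsilon$ \cite[Theorem~3.1]{LL}. The sample complexity for fixed $\ell$ and $\mu$ is therefore $\tilde\Theta(\Delta\sigma^q\epsilon^{-2-2q})$.

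For $p=2$, Theorem~\ref{thm:bilevel} gives $\tilde\Omega(\kappa^8\sigma^2\epsilon^{-6})$. Up to logarithms, this extends the oracle bound of Gu, Wu and Yang \cite{GWY} to all estimators. It also shows that access to sample Hessians cannot by itself improve on $\epsilon^{-6}$. Faster Hessian-based rates need an additional assumption on the samples, such as a variance bound for those Hessians.

\section{Application to Nonconvex Minimization and Minimax Optimization}\label{sec:single}

We now consider $\min_xf(x)$ with $f=\BE[F(\cdot;\xi)]$, and $\min_x\Phi(x)$ with $\Phi(x)=\max_y\BE[F(x,y;\xi)]$. In both problems $F$ satisfies Assumption~\ref{asm:noise}, and the initial gap of the minimized function is at most $\Delta$.

\begin{thm}\label{thm:single}
Consider any of the following classes, with $\epsilon$ sufficiently small.
\begin{enumerate}[label=(\alph*)]
\item Minimization with $L$-smooth $f$. Here $\mathcal N=L\Delta\sigma^{\frac p{p-1}}\epsilon^{-\frac{3p-2}{p-1}}$. For $p=2$ we may also require bounded noise and $\sigma$-Lipschitz sampled functions.
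\item Minimization with $p=2$ and $\BE\|\nabla F(x;\xi)-\nabla F(x';\xi)\|^2\le\bar L^2\|x-x'\|^2$ for all $x,x'$. Here $\mathcal N=\bar L\Delta\sigma\epsilon^{-3}$.
\item Minimax optimization with an $L$-smooth objective that is $\mu$-strongly concave in $y$, where $0<\mu\le L$. Here $\mathcal N$ is as in (a).
\end{enumerate}
In some dimension, every $n$-sample estimator with $n\le\mathcal N/(\ln\mathcal N)^{C_p}$ returns an $\epsilon$-stationary point with probability at most $1/5$ on some instance of the class.
\end{thm}

For small $\epsilon$, $\mathcal O(\mathcal N)$ samples suffice in (a), by SGD when $p=2$ \cite{GL} and by normalized SGD in general \cite{HFH,LZ}. They suffice in (b) by SPIDER \cite{SPIDER}. These two bounds are thus tight in all parameters up to logarithmic factors. They show that both oracle rates of Arjevani et al.\ \cite{ACD} are statistical limits. Part (c) matches the dependence on $\sigma$ and $\epsilon$ of N$^2$SGDA \cite[Theorem~4.1]{LL}.

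\section{Conclusion and Future Work}\label{sec:conclusion}

We determined, up to logarithmic factors, how the dimension-free sample complexity of nonconvex, minimax and bilevel optimization depends on the accuracy and the noise level. In each case a one-pass first-order method is near-optimal among all estimators.

Two questions remain. First, our dimension is triply exponential in a polynomial of $1/\epsilon$, and we do not know whether polynomial dimension suffices. Second, we have not determined the statistical dependence on $\kappa$. For bilevel problems its exponent lies between $2+3q$ and $3+4q$. For minimax problems our bound has no such factor, while a factor $\kappa$ is necessary in the oracle model when $p=2$ \cite{Zhou,ZWY}.

\appendix

\section{Supporting Lemmas}\label{app:support}

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $\asymp$ means equality up to such constants. We bound derivatives of order at most four along lines. By polarization this bounds their operator norms, with no dependence on the dimension.

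Fix a nondecreasing $C^\infty$ function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. In any dimension, let
\[
\varrho(w)=\big(1-\vartheta(4\|w\|^2-1)\big)w .
\]
Then $\varrho(w)=w$ for $\|w\|\le1/2$, $\|\varrho\|^2\le1/2$ everywhere, and the first three derivatives of $\varrho$ are bounded by $C$.

\begin{lem}[{\cite[Theorem II.13]{DS}}]\label{lem:gauss}
Let $E\in\BR^{d\times d'}$, $d'\le d$, have independent $\mathcal N(0,1/d)$ entries. With probability at least $1-2e^{-ds^2/2}$, all singular values of $E$ are within $\sqrt{d'/d}+s$ of $1$.
\end{lem}

\begin{lem}\label{lem:tensor}
Let $O$ be a symmetric matrix, $\chi$ a unit vector, and $\bar O=\frac1N\sum_{i=1}^NI^{\otimes(i-1)}\otimes O\otimes I^{\otimes(N-i)}$. There is a random variable $\bar X$ such that the spectral projections of $\bar O$ satisfy $\|\mathbf 1_J(\bar O)\chi^{\otimes N}\|^2=\BP(\bar X\in J)$ for all $J\subseteq\BR$, and
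\[
\BP\big(|\bar X-\ip\chi{O\chi}|\ge\delta\big)\le2\exp\big(-N\delta^2/(2\|O\|^2)\big).
\]
\end{lem}
\begin{proof}
Take an orthonormal eigenbasis $(o_a)$ of $O$. Draw $N$ independent eigenvalues, choosing that of $o_a$ with probability $\ip\chi{o_a}^2$, and let $\bar X$ be their average. Expanding $\chi^{\otimes N}$ in the product basis gives the identity. The tail bound is Hoeffding's inequality.
\end{proof}

The next lemma is one half of the Lasry--Lions regularization \cite{LasryLions}.

\begin{lem}\label{lem:reg}
Let $\Theta=\inf_a\Theta_a$, where each $\Theta_a:\BR^d\to[0,\infty)$ is $L$-Lipschitz and $L$-smooth. Put
\[
\Theta^\sharp(X)=\max_{X'}\{\Theta(X')-L\|X'-X\|^2\}.
\]
Then $\Theta^\sharp$ is $L$-Lipschitz and $2L$-smooth, $\Theta\le\Theta^\sharp\le\Theta+L$, and the maximizer is $X'=X+\nabla\Theta^\sharp(X)/(2L)$.

Suppose also that the index set is compact and that $\Theta_a(X)$ and $\nabla\Theta_a(X)$ are continuous in $(a,X)$. Then $\nabla\Theta^\sharp(X)$ is a convex combination of gradients $\nabla\Theta_a(X')$ with $\Theta_a(X')=\Theta(X')$.
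\end{lem}
\begin{proof}
The Lipschitz and value bounds hold because $\Theta$ is $L$-Lipschitz. The function $\Theta-\frac L2\|\cdot\|^2$ is concave, so the maximizer is unique. The function $\Theta^\sharp+L\|\cdot\|^2$ is a supremum of affine functions. The function $\Theta^\sharp-L\|\cdot\|^2$ is concave, being the partial maximum of the jointly concave function $\Theta(X')-\frac L2\|X'\|^2-\frac L2\|X'-2X\|^2$. Hence $\Theta^\sharp$ is $2L$-smooth, with gradient $2L(X'-X)$. By optimality of $X'$, this vector is a supergradient of $\Theta$ at $X'$. Danskin's theorem gives the last claim.
\end{proof}

\section{The Proof of Theorem \ref{thm:core}}

We take $M$ larger than an absolute constant, and $o(1)$ refers to $M\to\infty$, uniformly in $T$ and $\lambda$. Put
\[
\Lambda=\ln M,\quad N=M^6,\quad k=\lceil10\Lambda\rceil,\quad K=e^k,\quad D=(T+1)k,\quad \iota=\exp(-M^{3/2}).
\]
Since $T\le M$, the product $\iota e^D$ is smaller than any fixed power of $1/M$.

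\subsection{The Hidden Equations}

Start from $\psi_0=1\in\BR$. For $j=1,\dots,T$, let $\bar d_{j-1}$ be the dimension of $\psi_{j-1}$ and let $d_j=\lceil e^{M^2}\rceil\bar d_{j-1}$. For $z=(z_1,\dots,z_T)$ with $z_j\in\BR^{d_j}$, define
\[
w_j=\varrho(K^jz_j),\qquad
\chi_j=\Big(w_j,\ \tfrac12\psi_{j-1},\ \sqrt{\tfrac34-\|w_j\|^2}\Big),\qquad
\psi_j=\psi_{j-1}\otimes\chi_j^{\otimes N}.
\]
Both $\chi_j$ and $\psi_j$ are unit vectors. Let $Z=\{z:\|z_j\|\le K^{-j}/2\text{ for all }j\}$. This set is compact and convex. On it, $\|z\|\le1/K$ and $w_j=K^jz_j$.

For a tuple $Y=(Y_1,\dots,Y_T)$ of matrices $Y_j\in\BR^{d_j\times\bar d_{j-1}}$, define the \emph{scores}
\[
m_j^Y(z)=\ip{w_j}{Y_j\psi_{j-1}} .
\]
The hidden parameter is such a tuple $A$, and the hidden equations are $m_j^A(z)=1/8$ for all $j$. We call $A$ \emph{regular} if all singular values of every $A_j$ lie in $[1/2,2]$. Under the \emph{prior}, all entries are independent, and those of $A_j$ have law $\mathcal N(0,1/d_j)$. By Lemma~\ref{lem:gauss}, $A$ is then regular with probability at least $1-\iota$.

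Let $O_j(Y_j)$ be the symmetric matrix on the space of $\chi_j$ whose $(1,2)$ block is $Y_j$, whose $(2,1)$ block is $Y_j^\top$, and whose other blocks vanish. Then $\ip{\chi_j}{O_j\chi_j}=m_j^Y$ and $\|O_j\|=\|Y_j\|$. Form $\bar O_j$ as in Lemma~\ref{lem:tensor}. Put
\[
\delta=\frac1{4T^2},\qquad\gamma_j=\frac1T-2j\delta\in\Big[\frac1{2T},\frac1T\Big].
\]

Let $E$ be a fresh tuple drawn from the prior. A \emph{coarse view} of $A$ is $Y=A+M^2E$. A \emph{fine view} is defined recursively by
\begin{equation}\label{eq:view}
Y_j=(A_j+\lambda E_j)\Pi_j,\qquad
\Pi_j=\bigotimes_{l<j}\mathbf 1_{[1/8-\gamma_j,\,1/8+\gamma_j]}\big(\bar O_l(Y_l)\big),\qquad \Pi_1=1 .
\end{equation}
Here $\Pi_j$ is an orthogonal projection on the space of $\psi_{j-1}=\bigotimes_{l<j}\chi_l^{\otimes N}$, and it depends only on $Y_1,\dots,Y_{j-1}$.

A view is \emph{regular} if $\max_j\|Y_j\|\le4M^2$ in the coarse case, or $\max_j\|Y_j\|\le4\lambda$ in the fine case. For regular $A$ this holds whenever $\max_j\|E_j\|\le2$, and hence with probability at least $1-\iota$.

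\begin{lem}\label{lem:mask}
Let $Y$ be a regular fine view. For every $z$ and $j$:
\begin{enumerate}[label=(\alph*),nosep]
\item if $|m_l^Y-\frac18|\le\gamma_j-\delta$ for all $l<j$, then $\|\Pi_j\psi_{j-1}-\psi_{j-1}\|\le\iota$;
\item if $|m_l^Y-\frac18|\ge\gamma_j+\delta$ for some $l<j$, then $\|\Pi_j\psi_{j-1}\|\le\iota$.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:tensor}, $\|\Pi_j\psi_{j-1}\|^2=\prod_{l<j}\BP(|\bar X_l-\frac18|\le\gamma_j)$, where
\[
\BP(|\bar X_l-m_l^Y|\ge\delta)\le2\exp\big(-N\delta^2/(32\lambda^2)\big)\le2e^{-M^2/512}\le\iota^2/T .
\]
So the product is at least $1-\iota^2$ in case (a) and at most $\iota^2$ in case (b).
\end{proof}

The next lemma contains the statistical part of the proof.

\begin{lem}\label{lem:burn}
Draw $A$ from the prior. Let $\hat z\in Z$ be computed from an independent seed, $M$ coarse views and at most $T\lambda^2/1000$ fine views, where the views are independent given $A$. With probability at least $1-3\iota$, some $j$ satisfies $|m_j^A(\hat z)-\frac18|>3/K$.
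\end{lem}
\begin{proof}
Write view $i$ as $Y_{ij}=(A_j+\lambda_iE_{ij})\Pi_{ij}$. Here $\lambda_i=\lambda$ for a fine view, while $\lambda_i=M^2$ and $\Pi_{ij}=I$ for a coarse view.

\emph{Step 1: the posterior.} Condition on $A$ and on the earlier levels of view $i$. Relative to the law of $\lambda_iE_{ij}\Pi_{ij}$, which does not involve $A$, the density of $Y_{ij}$ is
\[
\exp\Big(d_j\lambda_i^{-2}\big(\ip{Y_{ij}}{A_j}_F-\tfrac12\|A_j\Pi_{ij}\|_F^2\big)\Big).
\]
Multiply these densities with the prior. Given all the views, the rows of $A_j$ are independent Gaussians with covariance $\Sigma_j^{-1}/d_j$, and the mean $\hat A_j$ satisfies
\[
\hat A_j\Sigma_j=\sum_i\lambda_i^{-2}Y_{ij},\qquad\text{where}\quad\Sigma_j=I+\sum_i\lambda_i^{-2}\Pi_{ij}.
\]
Therefore $(A_j-\hat A_j)\Sigma_j=A_j-\sum_i\lambda_i^{-1}E_{ij}\Pi_{ij}$.

From now on evaluate $w_j$, $\psi_j$ and all scores at $\hat z$. Given the views and the seed, $\ip{w_j}{(A_j-\hat A_j)\Sigma_j\psi_{j-1}}$ is a centered Gaussian with variance at most $\|\Sigma_j\|/d_j\le3M/d_j$. With probability at least $1-\iota$ we thus have, for all $j$,
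\begin{equation}\label{eq:finger}
m_j^A\le\iota+\sum_i\lambda_i^{-1}\xi_{ij},\qquad \xi_{ij}:=\ip{w_j}{E_{ij}\Pi_{ij}\psi_{j-1}} .
\end{equation}
By Lemma~\ref{lem:gauss}, outside a further event of probability $2\iota$, the parameter $A$ is regular and each concatenated matrix $[E_{1j},E_{2j},\dots]$ has norm at most $2$. All views are then regular.

\emph{Step 2: each fine view matters at one level only.} Work on these events, and suppose that $|m_j^A-\frac18|\le3/K$ for all $j$. For a fine view $i$ with scores $m^{(i)}_l$, let $j_i$ be the first $j$ such that
\[
\max_{l\le j}|m_l^{(i)}-\tfrac18|>\gamma_j-\delta,
\]
and let $j_i=T+1$ if there is none. Choose $j\le T$ for which $I_j=\{i:j_i=j\}$ has at most $\lambda^2/1000$ elements. We split the sum in \eqref{eq:finger} into four groups.
\begin{itemize}
\item The coarse views contribute at most $M\cdot M^{-2}\cdot2=o(1)$.
\item If $j_i>j$, Lemma~\ref{lem:mask}(a) applies and $|m_j^{(i)}-\frac18|\le1/T$. Hence
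\[
\lambda\xi_{ij}=m_j^{(i)}-\ip{w_j}{A_j\Pi_{ij}\psi_{j-1}}\le1/T+3/K+2\iota\le2/T .
\]
These views contribute at most $2/1000$ in total.
\item If $j_i<j$, then $\gamma_{j_i}-\delta\ge\gamma_j+\delta$. Lemma~\ref{lem:mask}(b) gives $|\xi_{ij}|\le2\iota$, so these views contribute $o(1)$.
\item By the bound on the concatenated matrix, the views in $I_j$ contribute at most $2\lambda^{-1}\sqrt{|I_j|}\le2/\sqrt{1000}$.
\end{itemize}
Altogether $m_j^A\le0.07+o(1)$. This contradicts $m_j^A\ge1/8-3/K$.
\end{proof}

\subsection{The Potentials}

Introduce a depth $t\in\BR$, and write $t_+=\max\{t,0\}$. Define weights and residuals by
\[
\omega_j(t)=e^{t-jk}\vartheta(t-jk),\qquad R^Y(t,z)=\big(\omega_j(t)(m_j^Y(z)-\tfrac18)\big)_{j=1}^T .
\]
Monotonicity of $\vartheta$ gives $\omega_j\le K^{-(j-l)}\omega_l$ for $l<j$. Put $S=\|R^A\|^2$ and define
\begin{align*}
h&=\ln(1+S),\\
h_Y^{\rm c}&=\ln(1+M^{-4}\|R^Y\|^2)&&\text{for a regular coarse view }Y,\\
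h_Y^{\rm f}&=\ln(1+\|R^Y\|^2)-\ln(1+M^{-4}\|R^Y\|^2)&&\text{for a regular fine view }Y.
\end{align*}
The potential of an irregular view is defined to be zero. Note that $0\le h_Y^{\rm f}\le4\Lambda$.

Until the final paragraph of this appendix, $A$ is fixed and regular. Let $\bar h=\BE h_Y^{\rm c}+\BE h_Y^{\rm f}$. A direction $(\dot t,\dot z)$ at $(t,z)$ is called \emph{short} if $|\dot t|\le1$ and $e^{t_+}\|\dot z\|\le1$.

\begin{lem}\label{lem:deriv}
For $r=1,2,3$, the $r$-th derivatives of $h$, $h_Y^{\rm c}$ and $\BE h_Y^{\rm f}$ in any short direction are at most $C$ in absolute value. Those of $h_Y^{\rm f}$ are at most $C\lambda^r$. Moreover,
\begin{equation}\label{eq:loglip}
|h_Y^{\rm c}(t,z)-h_Y^{\rm c}(t,z')|\le C\ln(1+e^{t_+}\|z-z'\|).
\end{equation}
\end{lem}
\begin{proof}
Superscripts $(r)$ denote derivatives along the given line. For a large constant $C_1$, let $a_0=0$ and
\[
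a_j=(N+1)a_{j-1}+C_1K^j\|\dot z_j\| .
\]
We claim that, for $1\le r\le3$,
\begin{equation}\label{eq:psi}
\|\psi_j^{(r)}\|\le((N+1)a_j)^r .
\end{equation}
If this holds for $j-1$, then the $r$-th derivatives of $w_j$, $\chi_j$ and $\psi_{j-1}$ have norm at most $a_j^r$. The product rule for the $N+1$ unit factors of $\psi_j$ then gives \eqref{eq:psi}. It also shows that $(w_j\psi_{j-1}^\top)^{(r)}$ has nuclear norm at most $(2a_j)^r$. Hence
\begin{equation}\label{eq:score}
|(m_j^Y)^{(r)}|\le\Upsilon a_j^r\qquad(0\le r\le3,\ 1\le j\le T)
\end{equation}
with $\Upsilon=1+8\max_j\|Y_j\|$.

Unrolling the recursion gives $a_j=K^jb_j$, where $b_j=C_1\sum_{l\le j}((N+1)/K)^{j-l}\|\dot z_l\|$. Young's convolution inequality yields $\|b\|\le C\|\dot z\|\le Ce^{-t_+}$.

Only indices with $t>jk$ contribute to the derivatives of $R^Y$. For these, $a_j\le C$, and the derivatives of $\omega_j$ of order $0$ to $3$ are at most $Ce^tK^{-j}$. In the product rule for $(R_j^Y)^{(r)}$, each term that differentiates the score is therefore at most $C\Upsilon e^tb_j$. The remaining term is at most $|R_j^Y|$ if $t-jk\ge1$. Otherwise it is at most $C\Upsilon$, and this occurs for at most one contributing index. Thus
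\[
\|(R^Y)^{(r)}\|\le C(\|R^Y\|+\Upsilon),\qquad\text{and}\qquad\|(R^Y)^{(1)}\|\le C\Upsilon\ \text{ if }\dot t=0 .
\]
The $r$-th derivative of $R\mapsto\ln(1+\|R\|^2)$ has norm at most $C(1+\|R\|)^{-r}$. By the chain rule, for $s\in(0,1]$,
\[
\big|\big(\ln(1+\|sR^Y\|^2)\big)^{(r)}\big|\le C(1+s\Upsilon)^r .
\]
This proves the bounds for $h$, $h_Y^{\rm c}$ and $h_Y^{\rm f}$. For a regular coarse view, $M^{-2}R^Y(t,\cdot)$ is $Ce^{t_+}$-Lipschitz. So \eqref{eq:loglip} follows from
\[
|\ln(1+\|R\|^2)-\ln(1+\|R'\|^2)|\le2\ln(1+\|R-R'\|).
\]

It remains to treat $\BE h^{\rm f}_Y$. Fix the point and the direction. In \eqref{eq:view}, $E_j$ is independent of $\Pi_j$. So, given $\Pi_j$, the contribution of $\lambda E_j\Pi_j$ to $(m_j^Y)^{(r)}$ is a centered Gaussian with standard deviation at most $\lambda(2a_j)^r/\sqrt{d_j}$. Since $\|A_j\Pi_j\|\le2$, the bound \eqref{eq:score} holds at this point with $\Upsilon=24$, except with probability $\iota$. The expected $r$-th derivative is thus at most $C+C\lambda^3\iota\le C$. The uniform bounds justify differentiating under the expectation.
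\end{proof}

\begin{lem}\label{lem:mean}
For all $z$ and all $t\le D+2$, we have $|\bar h-h|\le M^{-6}$. For $t\le D+1$, the first derivatives of $\bar h$ and $h$ in any short direction differ by $o(1)$.
\end{lem}
\begin{proof}
Fix $(t,z)$ and draw a fine view. With probability at least $1-2\iota$, it is regular and $|\lambda\ip{w_j}{E_j\Pi_j\psi_{j-1}}|\le\iota$ for all $j$.

Let $J$ be the first index with $|m_J^A-\frac18|>1/(8T)$, or $J=T$ if there is none. We have $\gamma_j-\delta\ge1/(4T)$. Induction on $j$ with Lemma~\ref{lem:mask}(a) therefore gives $|m_j^Y-m_j^A|\le3\iota$ for all $j\le J$. For $j>J$ we use $|m_j^Y-m_j^A|\le6\lambda$ and $\omega_j\le K^{-(j-J)}\cdot8T|R_J^A|$. Hence
\[
\|R^Y-R^A\|\le3\iota e^{D+2}\sqrt T+\frac{96\lambda T}K\|R^A\|\le M^{-7}(1+\|R^A\|).
\]
A coarse view satisfies the same bound with probability at least $1-2\iota$, because with that probability it is regular and all its scores are within $\iota$ of the true ones.

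On these events, $\ln(1+\|sR^Y\|^2)$ is within $CM^{-7}$ of $\ln(1+\|sR^A\|^2)$ for every $s\in(0,1]$. All potentials are at most $CD$, so the exceptional events contribute at most $CD\iota$. The two terms with $s=M^{-2}$ cancel up to these errors, which proves the first claim.

For the second claim, apply Taylor's formula to $\bar h-h$ with step $M^{-3}$ and use Lemma~\ref{lem:deriv}.
\end{proof}

\begin{lem}\label{lem:descent}
There is an absolute constant $c_0\in(0,1)$ such that, for every $t$ and every $z\in Z$:
\begin{enumerate}[label=(\alph*),nosep]
\item if $S\ge3$, then $\partial_th\ge3/2$;
\item if $S\le c_0$, then $\partial_th\le1/2$;
\item if $c_0\le S\le3$, there is a short direction $(0,\dot z)$ with $z+\dot z\in Z$ in which the derivative of $h$ is at most $-c$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\omega_j\le\omega_j'\le\omega_j+C\,\mathbf 1\{0<t-jk<1\}$. Hence $2S\le\partial_tS\le2S+C\sqrt S$, which gives (a) and (b).

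For (c), write $e_j=m_j^A-\frac18$. Let $w_j^\circ=0$ if $e_j\ge0$, and $w_j^\circ=A_j\psi_{j-1}/(2\|A_j\psi_{j-1}\|)$ otherwise. Set
\[
\dot w_j=K^j\dot z_j=|e_j|(w_j^\circ-w_j)\quad\text{if }t>jk,\qquad \dot z_j=0\quad\text{otherwise}.
\]
Then $z+\dot z/2\in Z$ and $\|\dot w_j\|\le|e_j|$. Since $S>0$, we have $t>0$, and $e^{2t}\|\dot z\|^2\le S+C\le C$.

For $t>jk$, the bound $\|A_j\psi_{j-1}\|\ge1/2$ gives $e_j\ip{\dot w_j}{A_j\psi_{j-1}}\le-e_j^2/8$ for either sign of $e_j$. By \eqref{eq:psi},
\[
|\ip{w_j}{A_j\dot\psi_{j-1}}|\le C\sum_{l<j}(N+1)^{j-l}|e_l| .
\]
Using $\omega_j\le K^{-(j-l)}\omega_l$ and Young's inequality, we get
\[
\dot S\le-\frac S4+C\sum_j\sum_{l<j}\Big(\frac{N+1}K\Big)^{j-l}|R_j^A||R_l^A|\le-\frac S5 .
\]
Dividing $\dot z$ by a large absolute constant proves (c).
\end{proof}

\subsection{The Euclidean Embedding}

Let $\phi(z)=\bigotimes_a(\cos z_{(a)},\sin z_{(a)})$, where $z_{(a)}$ runs over all scalar coordinates of $z$. For integers $s\ge0$, let $\phi_s=\phi^{\otimes\lceil e^{2s}\rceil}$. Let $\beta(\tau)=\vartheta(\tau)\sqrt{1+\tau_+}$, which is a smooth function. On the ball $\mathbb B=\{\|z\|\le1/2\}$, define
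\[
\Psi(t,z)=\Big(z,\ \big(\beta(t-s)\phi_s(z)\big)_{s=0}^{D+2}\Big).
\]
The space $\BR^d$ of Theorem~\ref{thm:core} consists of the pairs $X=(t,x)$, with $x$ in the target space of $\Psi$.

\begin{lem}\label{lem:embed}
For $z,z'\in\mathbb B$, let $\rho=\|\Psi(t,z)-\Psi(t,z')\|$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $t\le D+2$, then $\rho\asymp\ln(1+e^{t_+}\|z-z'\|)$.
\item For all $t$, $\partial_t(\rho^2)\ge0$. If $3\le t\le D+2$, then $\partial_t(\rho^2)\ge c\rho^2/(1+\rho)$.
\item For $1\le i+r\le4$, the norm of $\partial_t^i\nabla_z^r\Psi$ is at most $Ce^{rt_+}$ if $r\ge1$, and at most $C\sqrt\Lambda$ if $r=0$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\ip{\phi_s(z)}{\phi_s(z')}=\prod_a\cos(z_{(a)}-z'_{(a)})^{\lceil e^{2s}\rceil}$. Since $e^{-y^2}\le\cos y\le e^{-y^2/2}$ for $|y|\le1$,
\[
\|\phi_s(z)-\phi_s(z')\|^2\asymp\min\{1,e^{2s}\|z-z'\|^2\}.
\]
For $t\le3$ this gives $\rho\asymp\|z-z'\|$, and hence (a). The first part of (b) holds because $\beta$ is nondecreasing.

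For $3\le t\le D+2$, put $y=e^t\|z-z'\|\le e^t$. The block with $\tau=t-s$ contributes to $\rho^2$ an amount comparable to $\beta(\tau)^2\min\{1,e^{-2\tau}y^2\}$. For $\tau\ge1$ we have $\beta^2=1+\tau$ and $(\beta^2)'=1$.

If $y\le e^3$, summing over blocks gives $\rho^2\le Cy^2$. The block with $\tau\in[1,2)$ gives $\rho^2\ge cy^2$ and $\partial_t(\rho^2)\ge cy^2$.

If $y>e^3$, the blocks with $1\le\tau\le\ln y$ contribute order $(\ln y)^2$ to $\rho^2$ and order $\ln y$ to $\partial_t(\rho^2)$. All other blocks together contribute at most $C\ln y$ to $\rho^2$. This proves (a) and (b).

For (c), restrict the above inner product to a line with direction $\dot z$. It is then the characteristic function of a Rademacher sum $\mathcal R$ with variance $\lceil e^{2s}\rceil\|\dot z\|^2$. By Khintchine's inequality, $\|\phi_s^{(r)}\|^2=\BE\mathcal R^{2r}\le Ce^{2rs}\|\dot z\|^{2r}$. Summing over $s<t$ proves the case $r\ge1$. For $r=0$, use $|\beta^{(i)}(\tau)|^2\le C/(1+\tau)$ for $\tau\ge0$ and $i\ge1$. The sum over blocks is at most $C\ln(D+3)\le C\Lambda$.
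\end{proof}

For a small absolute constant $c_1$, define the open tube
\[
\mathcal T=\big\{(t,x):\ t<D+2,\ \|x-\Psi(t,z_0)\|<c_1\text{ for some }\|z_0\|<1/4\big\}.
\]

\begin{lem}\label{lem:tube}
For $(t,x)\in\mathcal T$, the function $\|x-\Psi(t,\cdot)\|$ has a unique minimizer $P(t,x)$ on $\mathbb B$. If $z_0$ can be taken in $Z$, it also has a unique minimizer on $Z$. The map $P$ is smooth, with $\|\nabla^rP\|\le\Lambda^Ce^{-t_+}$ for $r=1,2,3$.
\end{lem}
\begin{proof}
In either case a minimizer $z$ satisfies $\|\Psi(t,z)-\Psi(t,z_0)\|<2c_1$. By Lemma~\ref{lem:embed}(a), it lies in the ball $e^{t_+}\|z-z_0\|\le Cc_1$, which is interior to $\mathbb B$.

On this ball, $\|x-\Psi\|\le Cc_1$. By parts (a) and (c) of that lemma, the smallest singular value of $\nabla_z\Psi$ is at least $ce^{t_+}$ and $\|\nabla_z^2\Psi\|\le Ce^{2t_+}$. So the Hessian of $\frac12\|x-\Psi(t,\cdot)\|^2$ is at least $(c^2-Cc_1)e^{2t_+}I$. For small $c_1$ this gives strong convexity on the ball, and both uniqueness claims follow.

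The point $P$ solves $(\nabla_z\Psi)^\top(\Psi-x)=0$, so it is smooth by the implicit function theorem. At a given point, rescale $z$ by the constant $e^{t_+}$. In the new variable, the Jacobian of this equation has an inverse of norm at most $C$. All derivatives of the equation up to order three are at most $\Lambda^C$, by Lemma~\ref{lem:embed}(c). Differentiating the equation three times gives the bounds.
\end{proof}

On $\mathcal T$ define the cutoff
\[
\mathcal C=\big(1-\vartheta(2(t-D-1))\big)\big(1-\vartheta(128\|P\|^2-1)\big)\big(1-\vartheta(8c_1^{-2}\|x-\Psi(t,P)\|^2-1)\big),
\]
and set $\mathcal C=0$ elsewhere. It vanishes unless $t\le D+3/2$ and $\|x-\Psi(t,z)\|\le c_1/2$ for some $\|z\|\le1/8$. These conditions describe a closed set contained in $\mathcal T$. Hence $\mathcal C$ is smooth on $\BR^d$, and its first three derivatives are at most $\Lambda^C$. At a point $(t,\Psi(t,z))$ with $t\le D+1$ and $z\in Z$, we have $\mathcal C=1$ and $P=z$.

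\subsection{The Random Functions}

\paragraph{The fine part.}
For a fine view $Y$, define
\[
V(X)=\mathcal C(X)\,h_Y^{\rm f}(t,P(X)),
\]
extended by zero outside $\mathcal T$. This is linear in $h_Y^{\rm f}$, so $v$ is given by the same formula with $\BE h_Y^{\rm f}$. Lemmas~\ref{lem:deriv} and \ref{lem:tube} and the chain rule give property (b) of Theorem~\ref{thm:core}.

\paragraph{The coarse part.}
Let $\mathcal M=\{(t,\Psi(t,z)):t\le D+2,\ z\in\mathbb B\}$, and let $L_0=C\Lambda$ with $C$ large. For a coarse view $Y$, regard $h_Y^{\rm c}$ as a function on $\mathcal M$. By Lemmas~\ref{lem:deriv} and \ref{lem:embed}(a),
\[
|h_Y^{\rm c}(t,z)-h_Y^{\rm c}(t',z')|\le C|t-t'|+C\|\Psi(t,z)-\Psi(t,z')\| .
\]
Since $\|\partial_t\Psi\|\le C\sqrt\Lambda$, this function is $L_0$-Lipschitz for the Euclidean distance of $\BR^d$. Define
\[
\Theta_Y(X)=\inf_{X'\in\mathcal M}\Big\{h_Y^{\rm c}(X')+L_0\sqrt{1+\|X-X'\|^2}\Big\},\qquad
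H_Y=\Theta_Y^\sharp+\mathcal C\cdot\big(h_Y^{\rm c}(t,P)-\Theta_Y^\sharp\big),
\]
using Lemma~\ref{lem:reg} with $L=L_0$.

On $\mathcal M$ we have $h_Y^{\rm c}\le\Theta_Y^\sharp\le h_Y^{\rm c}+2L_0$. So the last bracket is at most $3L_0$ in absolute value on $\mathcal T$. By the product rule, $H_Y$ is $\Lambda^C$-Lipschitz and $\Lambda^C$-smooth. It is also nonnegative.

Let $H=\BE H_Y+v$. Choose $Q_0=\Lambda^C\ge2$, independent of $A$, such that $H$ is $Q_0$-Lipschitz and $Q_0$-smooth. By construction,
\begin{equation}\label{eq:restrict}
H(t,\Psi(t,z))=\bar h(t,z)\qquad(t\le D+1,\ z\in Z).
\end{equation}

\paragraph{The penalty.}
Define
\[
\Theta_0(t,x)=\min_{z\in Z}\sqrt{1+\|x-\Psi(t,z)\|^2},\qquad W=Q_0^2\Lambda^2 .
\]
By Lemma~\ref{lem:embed}(c), Lemma~\ref{lem:reg} applies to $\Theta_0$ with $L=L_0$. Let
\[
b(t)=-t+(WL_0+Q_0+3)\int_0^t\vartheta(2(s-D))\,{\rm d}s,\qquad U=W\Theta_0^\sharp+b(t)+H_Y .
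\]
Then $U$ is $\Lambda^C$-Lipschitz and $\Lambda^C$-smooth. Both $U$ and $V$ depend on $A$ only through the views. They are measurable in the views, because every infimum and supremum above can be taken over a countable dense set.

We have $\Psi(0,0)=0$ and $\bar h(0,0)=0$, so $(u+v)(0)\le W(1+L_0)$. Also $u+v\ge b\ge-D-1$. This gives property (c).

\begin{lem}\label{lem:decode}
There is a measurable map $\mathsf z:\BR^d\to Z$, independent of $A$, with the following property. If $A$ is regular and $\|\nabla(u+v)(X)\|\le1/\Lambda$, then $|m_j^A(\mathsf z(X))-\frac18|\le3/K$ for all $j$.
\end{lem}
\begin{proof}
Write $X=(t_0,x_0)$ and $\nabla\Theta_0^\sharp(X)=(g_t,g_x)$. Let $X'=(t,x)$ be the maximizer in Lemma~\ref{lem:reg}. Define $\mathsf z(X)$ as the minimizer of $\|x-\Psi(t,\cdot)\|$ on $Z$ if it is unique, and as $0$ otherwise.

\emph{Step 1: $X$ is close to the embedded surface.} If $t_0\ge D+1/2$, then $\partial_t(u+v)(X)\ge2$. So $t_0<D+1/2$. Since $b'\ge-1$, stationarity gives
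\[
\|g_x\|\le\nu,\qquad g_t\le\nu,\qquad\text{where}\quad\nu:=\frac2{Q_0\Lambda^2}\ge\frac{Q_0+2}W .
\]
Let $\rho_0$ be the distance from $x$ to $\Psi(t,Z)$, and let $s=\sqrt{1+\rho_0^2}$. By Lemma~\ref{lem:reg}, there is a distribution on the nearest points $\Psi=\Psi(t,z)$ such that
\[
g_x=\frac{x-\BE\Psi}s,\qquad g_t=\frac{\BE\ip{\Psi-x}{\partial_t\Psi}}s .
\]
Let $\rho\le2\rho_0$ be the distance between two independent points from this distribution. The covariance identity gives
\begin{equation}\label{eq:expand}
g_t=\frac{\BE\,\partial_t(\rho^2)}{4s}-\ip{g_x}{\BE\,\partial_t\Psi},\qquad
\rho_0^2=s^2\|g_x\|^2+\tfrac12\BE\rho^2 .
\end{equation}
By Lemma~\ref{lem:embed}(b,c), the first identity implies
\[
|g_t|\le C\sqrt\Lambda\,\nu,\qquad \BE\,\partial_t(\rho^2)\le C\sqrt\Lambda\,\nu s .
\]
In particular, $\|X-X'\|\le C\sqrt\Lambda\,\nu$ and $t<D+1$.

If $t\ge3$, Lemma~\ref{lem:embed}(b) and $1+\rho\le3s$ give $\BE\rho^2\le C\sqrt\Lambda\,\nu s^2$. If $t<3$, Lemma~\ref{lem:embed}(a) gives $\rho\le C/K$. In both cases the second identity in \eqref{eq:expand} yields $\rho_0^2\le o(1)\cdot(1+\rho_0^2)$, so $\rho_0<c_1$.

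By Lemma~\ref{lem:tube}, the nearest parameter $z=\mathsf z(X)$ is unique. Then $\rho=0$ and $\rho_0\le2\nu$. Thus $X$ is within $C\sqrt\Lambda\,\nu$ of $X^\circ=(t,\Psi(t,z))$.

\emph{Step 2: stationarity along the surface.} Let $(\dot t,\dot z)$ be short, with $z+\dot z\in Z$. Let
\[
\dot X=\big(\dot t,\ \dot t\,\partial_t\Psi+\nabla_z\Psi\,\dot z\big)
\]
be the corresponding tangent vector at $X^\circ$, so that $\|\dot X\|\le C\sqrt\Lambda$. By optimality of $z$,
\[
\ip{\nabla\Theta_0^\sharp(X)}{\dot X}=s^{-1}\ip{x-\Psi}{\nabla_z\Psi\,\dot z}\le0 .
\]
Also $|\ip{\nabla H(X)-\nabla H(X^\circ)}{\dot X}|\le CQ_0\Lambda\nu=o(1)$, and $|\ip{\nabla(u+v)(X)}{\dot X}|=o(1)$. With \eqref{eq:restrict} and Lemma~\ref{lem:mean}, we obtain
\begin{equation}\label{eq:vi}
b'(t_0)\,\dot t+\ip{\nabla h(t,z)}{(\dot t,\dot z)}\ge-o(1).
\end{equation}

\emph{Step 3: the equations are solved.} We apply Lemma~\ref{lem:descent} at $(t,z)$. If $S\ge3$, the direction $(-1,0)$ makes the left side of \eqref{eq:vi} at most $-1/2$. If $c_0\le S\le3$, the direction in part (c) makes it at most $-c$. Hence $S\le c_0$.

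If now $t_0\le D$, then $b'(t_0)=-1$, and the direction $(1,0)$ makes the left side at most $-1/2$. Hence $t_0>D$ and $t\ge D-1$. This gives $\omega_j(t)\ge K/e$ for every $j\le T$, and the claim follows from $S\le1$.
\end{proof}

\paragraph{Completing the proof.}
Convolve $U$ with a fixed smooth probability density supported in the ball of radius $1/M$. This makes $U$ and $u$ of class $C^2$ and preserves their Lipschitz and smoothness constants. It changes $u$ and $\nabla u$ by at most $\Lambda^C/M$. Index the family by regular $A$ and take $C_0$ large. Then (a)--(c) hold, and a gradient of norm at most $1/Q$ after the convolution implies the hypothesis of Lemma~\ref{lem:decode}.

Any estimator $\hat X$ is a function of the views and its seed. Apply Lemma~\ref{lem:burn} to $\hat z=\mathsf z(\hat X)$. Under the prior, the event that $A$ is regular and $\|\nabla(u+v)(\hat X)\|\le1/Q$ has probability at most $3\iota$. So for some regular $A$, the estimator succeeds with probability at most $3\iota/(1-\iota)\le1/10$. \qed

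\section{Proofs for Bilevel, Minimization and Minimax Problems}\label{app:main}

Both proofs use the following reduction. Take $M=\lceil\mathcal N\rceil$ and $Q=(\ln M)^{C_0}$. We will choose $T\ge1$ and $\Gamma\ge1$ with
\begin{equation}\label{eq:budget}
10^4\,\mathcal N/(\ln\mathcal N)^{C_p}\le T\Gamma^q\le\mathcal N .
\end{equation}
In general, set $(\lambda,\pi)=(1,\Gamma^{-q})$. For the bounded-noise statements, where $q=2$, set $(\lambda,\pi)=(\Gamma,1)$. In both cases,
\[
\lambda\pi^{-1/q}=\Gamma,\qquad\lambda^2/\pi=\Gamma^q,\qquad T\lambda^2\le M .
\]
Let $B\sim{\rm Bernoulli}(\pi)$ be independent of $U$ and $V$. Then $(\BE(B/\pi)^p)^{1/p}=\pi^{-1/q}$.

Each sample below is a function of $(U,B,BV)$. Among $n\le10^{-4}T\Gamma^q$ samples, Markov's inequality shows that more than $T\lambda^2/1000$ have $B=1$ with probability at most $1/10$. Outside this event, an $n$-sample estimator can be simulated by an estimator of the kind in Theorem~\ref{thm:core}. So for any $\hat X$ computed from the $n$ samples, some member of the family satisfies
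\begin{equation}\label{eq:fail}
\BP\big(\|\nabla(u+v)(\hat X)\|\le1/Q\big)\le1/5 .
\end{equation}
The sampled gradients are unbiased, by dominated convergence.

\subsection{The Proof of Theorem \ref{thm:bilevel}}

For a large absolute constant $C_2$, set
\[
\alpha=\frac{64C_2Q^2\epsilon}{\kappa\ell},\qquad\eta=\frac{\alpha^2}{C_2Q},\qquad
T=\Big\lfloor\frac\Delta{\ell\alpha^2}\Big\rfloor,\qquad\Gamma=\frac\sigma{2\mu\alpha^2}.
\]
For small $\epsilon$, we have $T,\Gamma\ge1$, $4Q\alpha\le1$ and $\ell\alpha\le\sigma$, and \eqref{eq:budget} holds. For $x,y_1\in\BR^d$ and $y_2\in\BR$, define
\begin{align*}
F(x,y;\xi)&=\frac\ell2\big(\eta\,U(y_1/\alpha)+y_2\big),\\
G(x,y;\zeta)&=\mu\|y\|^2-\frac\ell2\ip x{y_1}-\mu\frac B\pi\mathcal V(y),\qquad
\mathcal V(y)=2\eta\alpha\,V(y_1/\alpha)\,\varrho(y_2/\alpha).
\end{align*}

\emph{Regularity and noise.} By Theorem~\ref{thm:core}(b) and the choice of $C_2$,
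\[
\|\nabla^r\BE\mathcal V\|\le\alpha^{3-r}\quad(r=1,2,3),\qquad\|\nabla\mathcal V\|\le\lambda\alpha^2 .
\]
So $g$ is $\mu$-strongly convex in $y$ and has a $\mu$-Lipschitz Hessian. Its smoothness constant is at most $3\mu+\ell/2\le\ell$. By Theorem~\ref{thm:core}(a), $f$ satisfies Assumption~\ref{asm:bilevel}(a).

The upper-level noise is always at most $\ell\alpha\le\sigma$. The lower-level noise has $L^p$ norm at most $2\mu\alpha^2\lambda\pi^{-1/q}=\sigma$, and it is always at most $\sigma$ when $\pi=1$.

\emph{The hyper-objective.} Put $\tilde v(y_1)=\eta\,v(y_1/\alpha)$. Then $|\tilde v|\le\alpha^2$, $\|\nabla\tilde v\|\le\alpha$ and $\|\nabla^2\tilde v\|\le1$. Since $\varrho$ is the identity on $[-1/2,1/2]$, the minimizer of $g$ in $y_2$ is $\tilde v(y_1)$. The optimality condition for $y_1$ then reads
\[
y_1-\tilde v(y_1)\nabla\tilde v(y_1)=\kappa x/4 .
\]
Hence $\|y_1^*(x)-\kappa x/4\|\le\alpha^3$, and all singular values of $\nabla y_1^*(x)$ are at least $\kappa/8$. Moreover,
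\[
\varphi(x)=\frac{\ell\eta}2\,(u+v)\big(y_1^*(x)/\alpha\big).
\]
It follows that $\|y^*(0)\|\le1$ and $\varphi(0)-\inf\varphi\le\frac{\ell\eta}2(QT+2Q\alpha^2)\le\Delta$.

Finally, set $\hat X=\kappa\hat x/(4\alpha)$. Whenever $\|\nabla(u+v)(\hat X)\|>1/Q$,
\[
\|\nabla\varphi(\hat x)\|\ge\frac{\kappa\ell\eta}{16\alpha}\Big(\frac1Q-2Q\alpha^2\Big)\ge\frac{\kappa\ell\alpha}{32C_2Q^2}=2\epsilon .
\]
The theorem follows from \eqref{eq:fail}. \qed

\subsection{The Proof of Theorem \ref{thm:single}}

For (a), set
\[
\alpha=\frac{4Q^2\epsilon}L,\qquad T=\Big\lfloor\frac{L\Delta}{8Q^4\epsilon^2}\Big\rfloor,\qquad\Gamma=\frac\sigma{8Q^2\epsilon},
\]
and define
\[
F(x;\xi)=2Q\epsilon\alpha\Big(U(x/\alpha)+\frac B\pi V(x/\alpha)\Big).
\]
For small $\epsilon$, we have $T,\Gamma\ge1$ and \eqref{eq:budget} holds. The mean $f$ is $L$-smooth, and its initial gap is at most $2Q^2\epsilon\alpha T\le\Delta$.

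We have $\|\nabla F\|\le2Q^2\epsilon(1+\lambda B/\pi)$. The $L^p$ norm of the right side is at most $4Q^2\epsilon\Gamma=\sigma/2$, which verifies Assumption~\ref{asm:noise}. When $\pi=1$, every sampled function is $(\sigma/2)$-Lipschitz, so the noise is bounded. Since $\nabla f(x)=2Q\epsilon\,\nabla(u+v)(x/\alpha)$, the claim follows from \eqref{eq:fail} with $\hat X=\hat x/\alpha$.

For (b), use the same instance with $(\lambda,\pi)=(1,\Gamma^{-2})$ and $L=\bar L/\Gamma$. A sampled function is $\frac L2(1+B/\pi)$-smooth, and the $L^2$ norm of this constant is at most $L\pi^{-1/2}=\bar L$. Now $T\Gamma^2$ lies between $\bar L\Delta\sigma/(128Q^6\epsilon^3)$ and $\bar L\Delta\sigma/\epsilon^3$, so \eqref{eq:budget} holds with the value of $\mathcal N$ in (b).

For (c), take $F(x,y;\xi)=F(x;\xi)-\frac\mu2y^2$ with $F(x;\xi)$ from (a). Then $\Phi=f$. \qed

\section{Discussion on Related Techniques}\label{app:related}

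\begin{itemize}[leftmargin=0.8cm]
\item Inequality \eqref{eq:finger} is a Gaussian fingerprinting inequality of the kind developed in \cite{BUV,DSS}. Attias et al.\ \cite{ADH} used such inequalities to prove memorization in convex learning. Disabling traced samples round by round is the strategy of lower bounds in adaptive data analysis \cite{HU,SU}. There, the adversary holds secrets and issues one query at a time. Here the learner sees all possible queries in advance, which is the reason for the self-contained masks \eqref{eq:view}.
\item The weights $\beta(\tau)\approx\sqrt\tau$ come from Bourgain's embedding of trees in Hilbert space \cite{Bourgain}. Hyperbolic geometry has been used for oracle lower bounds in geodesically convex optimization \cite{HM,CB}. Lemma~\ref{lem:tensor} is the standard fact that an averaged observable concentrates on many copies of a quantum state.
\item Revealing a signal with small probability is the device of Arjevani et al.\ \cite{ACD}. Hiding only a bounded part of the objective in a scalar lower-level variable appears in the oracle bound of Wu et al.\ \cite{WZ}, and related scalar couplings appear in \cite{KKL,PY}. The quadratic lower level that multiplies $x$ by the condition number follows \cite{CJZ,LL}.
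\end{itemize}

\end{document}
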